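# Beyond the Second Order: Sharper Bounds for Separate Random Number Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-shot bounds of Yang, Honold and Zhang for separate random number generation with side information are strengthened, for any number of sources on arbitrary alphabets. For finite-alphabet memoryless sources whose side information satisfies a regularity condition, the new upper bound is shown to be exact up to $o(n^{-1/2})$ in the second-order regime, by a converse that covers all extractors. The condition holds, for example, for distinct signal points in Gaussian noise. For one such source, the optimal output length at a fixed statistical distance is thereby determined up to $o(1)$.

## I. Introduction

The information-spectrum approach [1] describes performance through the distribution of self-information. Yang, Honold and Zhang [2] used it to bound the performance of separate random number generation on general alphabets, extending [3]. Their bounds give the first two asymptotic orders. Even for a single memoryless source, the finest expansions known to us, due to Hayashi [4], leave a gap of $\frac12\ln n$ in the output length. Recent one-source bounds, which also allow quantum side information, match up to logarithmic terms [5] or, for universal hash families, up to constant factors in the distance [6]. There are two obstacles to going further:

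1) The usual upper bounds charge for every fluctuation of the output probabilities. In fact the small atoms of the source leave free space in each bin, and this space absorbs most fluctuations.

2) The usual lower bounds let every large atom use a whole bin. Without side information a tailored extractor can achieve this, and such extractors are known to beat hashing [7]. A better converse must therefore use the structure of the side information.

We overcome the first obstacle on arbitrary alphabets (Theorem 3.2). For countable memoryless sources satisfying a moment and a variance condition, this closes the logarithmic gap. We overcome the second for the *regular* memoryless sources of Definition 2.4. For these we find the exact $n^{-1/2}$ term of the optimal distance in the second-order regime, even when several rate constraints are active together (Theorem 3.3). For one regular source, the largest output size at distance $\epsilon\in(0,1)$ satisfies
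$$\ln M_n^*=nH+\sqrt{nV}\,\Phi^{-1}(\epsilon)+\text{an explicit constant}+o(1).$$
Random binning attains this constant, which is strictly below the converse in [4] (Corollary 3.4).

Our notation is as follows. The sources are $X=(X_1,\dots,X_m)$ and the side information is $Z$. Unless stated otherwise, $S$ and $T$ range over the nonempty subsets of $[m]$. Extractors are measurable maps $\varphi_i:\mathcal X_i\to[M_i]$, and we put $Y_i=\varphi_i(X_i)$, $M_S=\prod_{i\in S}M_i$ and $M=M_{[m]}$. Let $Q$ be the product of the uniform output distribution and $P_Z$, and let $\|f\|=\mathrm E_Q|f|$. We write $d(\varphi)$ for the statistical distance between $P_{YZ}$ and $Q$, and $d^*=\inf_\varphi d(\varphi)$. The symbol $\wedge$ means minimum, $\Phi$ is the standard normal distribution function, and $C_c$ denotes continuous functions of compact support. Constants $C$ may change from line to line and do not depend on $n$.

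## II. The Load Approach

This section develops the tools. Supporting proofs are deferred to Section IV, and standard limit estimates to Section V. We begin with three tricks.

**Trick 2.1 (Weights by quantization).** For countable $\mathcal X_i$, the *weight* of $S$ is $W_S=M_SP_{X_S|Z}(X_S|Z)$. In general, replace each $X_i$ by its cell in a finite measurable partition. The resulting weight decreases under refinement, and we define $W_S$ as its essential infimum.

Given finitely many bounded variables $\theta$, there is a refining sequence of quantized sources $X^{[l]}$, finer than any prescribed quantization, such that almost surely
$$W_S^{[l]}\downarrow W_S,\qquad \mathrm E[\theta\mid Z,X_S^{[l]}]\to\mathrm E[\theta\mid Z,X_S].\tag{1}$$
The second limit follows from martingale convergence, since its right side involves only countably many events of each $X_i$. This is the quantization approach of [2]. Where the likelihood ratios $T_X$ of [2] are defined, the approximation theorem there identifies them with $M_S/W_S$.

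**Trick 2.2 (Loads).** For integrable $\theta=\theta(X,Z)$, define the *load*
$$F[\theta](y,z)=M\,\mathrm E[\theta\,1\{Y=y\}\mid Z=z].$$
Its average over $y$ is $\mathrm E[\theta|Z]$, and we put $\tilde F[\theta]=F[\theta]-\mathrm E[\theta|Z]$. Then
$$\|F[\theta]\|\le \mathrm E|\theta|,\qquad 1-d(\varphi)=\mathrm E_Q(F[1]\wedge1).\tag{2}$$
For $\rho(y,z)\ge0$, let $\rho_S(y_S,z)$ be its average over the other output coordinates. If the $\mathcal X_i$ are finite and $\theta\geq0$, then
$$\mathrm E_Q(F[\theta]\wedge\rho)\le \mathrm E\Big[\mathrm E[\theta\mid Z,X_S]\wedge\frac{\rho_S(Y_S,Z)}{W_S}\Big].\tag{3}$$
Indeed, the corresponding average of $F[\theta]$ is the sum of $W_S\mathrm E[\theta|z,x_S]$ over the $x_S$ mapped to $y_S$. Now use Jensen's inequality and the subadditivity of $t\mapsto t\wedge\rho_S$.

Given a threshold $\eta>0$, call $S$ *heavy* if $W_S\ge\eta$. Let $A$ be the event that no set is heavy, and put
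$$a=P(A\mid Z),\qquad L_0=F[1_A],\qquad b_S=P(S\text{ is the only heavy set}\mid Z,X_S).$$
For $K>\eta$, let $B_S=\{W_S\ge\eta,\ \max_TW_T\le K\}$. The space left for heavy atoms in a bin is $(1-L_0)^+$.

**Trick 2.3 (Perturbing the side information).** For a memoryless source, $\mathrm E_Q F[1]^2$ depends on the law of a side-information letter only through the second moments of its posterior probabilities. If conditional entropy is not quadratic in these probabilities, it can be raised while those moments stay fixed. At high conditional entropy a good extractor has nearly constant loads. We use a truncated form of this moment-matching idea to carry that constancy back to typical side information.

We now give the details. Let $(X,Z)$ consist of $n$ independent copies of a letter $(\mathsf X,\mathsf Z)$, with $\mathsf X$ countably valued and $\mathsf Z$ arbitrary. Write $\nu=P_{\mathsf Z}$ and
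$$p_x(z)=P(\mathsf X=x\mid \mathsf Z=z),\qquad \imath_S(x,z)=-\ln P(\mathsf X_S=x_S\mid\mathsf Z=z).$$
Put $h_S=\mathrm E[\imath_S|\mathsf Z]$ and $H_S=\mathrm E\,\imath_S$. We work in the second-order regime
$$\frac{\ln M_S-nH_S}{\sqrt n}\to t_S\in[-\infty,\infty),\quad\text{with at least one }t_S\text{ finite}.\tag{4}$$
A set $S$ is *active* if $t_S$ is finite. Let $\pi_n=P\{\max_SW_S\ge1\}$.

**Definition 2.4.** The source is *nondegenerate* if every $\imath_S$ has finite moments of all orders and $\mathrm E\operatorname{Var}(\imath_S|\mathsf Z)>0$. It is *regular* if each $\mathsf X_i$ has a finite alphabet of at least two letters and:

- (R1) the functions $p_x$ are positive and linearly independent in $L^2(\nu)$, and $\nu(p_x^{-4})<\infty$;
- (R2) no convex combination of the $h_S$ equals a quadratic polynomial in $(p_x)_x$ almost everywhere;
- (R3) every $\imath_S$ is nonlattice.

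By (R1), each $\imath_S(x,\cdot)$ is nonconstant, and $\imath_S$ depends on $x_i$ exactly when $i\in S$. Thus a regular source is nondegenerate, and no two of its $\imath_S$ are affinely related.

**Proposition 2.5.** Let the alphabets of the $\mathsf X_i$ be finite with at least two letters, and let $P_{\mathsf X}$ have full support. If $\mathsf Z$ is an injective Euclidean image of $\mathsf X$ plus independent nondegenerate Gaussian noise, the source is regular.

For the rest of this section the source is regular, and $\langle f,g\rangle=\mathrm E[fg]$ is the single-letter inner product, with norm $|\cdot|$. We need two directions that raise all conditional entropies. The first is
$$\sigma(x,z)=P_{\mathsf X}(x)/p_x(z)-1.$$
It satisfies $\mathrm E[\sigma|\mathsf Z]=0$. Also $\langle\sigma,\imath_S\rangle>0$, since this is the sum over $x_S$ of the $\nu$-covariances of $P(x_S|\cdot)$ with its logarithm.

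For the second, project the $h_S$ onto the orthogonal complement of all products $p_xp_{x'}$. Let $k$ be the point of least norm in the convex hull of these projections. It is bounded, and it is nonzero by (R2). Hence
$$\nu(kp_xp_{x'})=0,\qquad \langle k,\imath_S\rangle\ge|k|^2>0.\tag{5}$$
Since $\sum_xp_x=1$, also $\nu(kp_x)=\nu(k)=0$.

Let $\mathcal V$ be the span of the centered versions of $\sigma$, $k$, the $p_x(\mathsf Z)$, and all $\mathrm E[\imath_T|\mathsf Z,\mathsf X_S]$, including $S=\varnothing$. This space is finite-dimensional, and $p_x(z)g(x,z)$ is bounded for each $g\in\mathcal V$. Define $G_n\in\mathcal V$ by letting $\langle G_n,g\rangle$ be $n^{-1/2}$ times the sum of $g$ over the $n$ letters. Then $G_n$ converges in law to a standard Gaussian vector $G$, whose law we call $\gamma$.

Put $\zeta_T=\langle G,\imath_T\rangle$ and $\zeta_{T|S}=\langle G,\mathrm E[\imath_T|\mathsf Z,\mathsf X_S]\rangle$. The Gaussian counterparts of $a$ and $b_S$ are
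$$\begin{aligned}\bar a(G)&=P\big(\zeta_T>t_T\text{ for all }T\ \big|\ (\zeta_{T|\varnothing})_T\big),\\ \bar b_S(G)&=P\big(\zeta_T>t_T\text{ for all }T\ne S\ \big|\ (\zeta_{T|S})_T\big).\end{aligned}\tag{6}$$
The function $\bar a$ is Lipschitz, smaller than $1$, and invariant under translation along $\sigma$. The variable $\bar a_n=\bar a(G_n)$ depends only on $Z$. Finally, let
$$\mathcal O=\{g\in\mathcal V:\langle g,\imath_S\rangle>t_S\text{ for all }S\}.$$
Then $1_A-1_{\mathcal O}(G_n)\to0$ in probability, and adding positive multiples of $\sigma$ or $k$ maps $\mathcal O$ into itself.

For a bounded kernel $j(z,z')\geq 0$, let $J$ be its integral operator on $L^2(\nu)$, let $\bar j=\iint j\,d\nu\, d\nu$, and let $j^*$ be its transpose. Define
$$R_j=\big(I+n^{-1/2}(J-\bar jI)\big)^{\otimes n}.$$
For large $n$ this is a positive operator on functions of the side information, with adjoint $R_{j^*}$. For $s\in\mathcal V$, put
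$$U_s\psi(g)=\psi(g-s)\,e^{\langle g,s\rangle-|s|^2/2}.$$
These are isometries of $L^1(\gamma)$, and $U_sU_{s'}=U_{s+s'}$. We abbreviate $F[\psi(G_n)]$ to $F[\psi]$. The next statement is a form of Le Cam's change of measure [8].

**Proposition 2.6.** Suppose that $s(x,z)=Jp_x(z)/p_x(z)-\bar j$ and $u=J^*1-\bar j$ belong to $\mathcal V$. For $\psi\in C_c(\mathcal V)$, put $\psi^j=U_s[\psi(\cdot+u)]$. Then, for every sequence of extractors,
$$\|R_jF[\psi]-F[\psi^j]\|\to0,$$
and the same holds with $\tilde F$ in place of $F$.

Our main tool says that a good extractor cannot arrange the small atoms unevenly.

**Theorem 2.7.** Let the source be regular, assume (4), and fix $\eta\in(0,1)$. Suppose that $d(\varphi_n)\le\pi_n+o(1)$. Then $\|(L_0-1)^+\|\to0$, and
$$\|\tilde F[1_A\psi(G_n)]\|\to0$$
for every bounded, $\gamma$-almost everywhere continuous $\psi$.

*Proof.* By (2), (3) and Proposition 5.1,
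$$1-d(\varphi_n)\le \mathrm E_Q(L_0\wedge1)+\sum_S\mathrm E[W_S^{-1};W_S\ge\eta]=1-\pi_n-\|(L_0-1)^+\|+o(1).$$
This proves the first claim. By (2) and approximation in $L^1(\gamma)$, it remains to prove $\|\tilde F[\psi]\|\to0$ for $\psi\in C_c(\mathcal O)$.

(a) *Kernels.* Let $(p_x^*)$ be the basis dual to $(p_x)$ within their span, and let $\mathcal V'=\{s\in\mathcal V:\mathrm E[s|\mathsf X]=0\}$. For $s\in\mathcal V'$, consider the bounded kernel
$$j_s(z,z')=\sum_xp_x(z)s(x,z)p_x^*(z').$$
Its operator sends $p_x$ to $p_xs(x,\cdot)$ and $1$ to $\mathrm E[s|\mathsf Z]$, and its adjoint annihilates $1$. By (5), $k\in\mathcal V'$, and the adjoint for $s=k$ annihilates every $p_x$. Consequently, whenever the constant $c$ makes the kernels nonnegative,
$$\psi^{c+j_s}=U_{c\sigma+s}\psi,\qquad \psi^{(c+j_{rk})^*}=U_{c\sigma}[\psi(\cdot+rk)].\tag{7}$$
Moreover, $R_{c+j_s}$ is a contraction for $\|\cdot\|$, since its adjoint fixes $1$.

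(b) *High conditional entropy.* Write $\mathcal V=\mathcal V_0\oplus\mathcal V_1$ orthogonally, where $\mathcal V_0$ consists of the functions of $z$. For bounded continuous $\psi$ whose support has bounded projection on $\mathcal V_0$, define
$$\|\psi\|_*=\limsup_{r\to\infty}\limsup_{n\to\infty}\|\tilde F[U_{rk}\psi]\|.$$
This seminorm is at most $2\int|\psi|\,d\gamma$, so it extends continuously to $L^1(\gamma)$. We show that it vanishes.

First let $\chi\in C_c(\mathcal V_0)$, viewed as a function on $\mathcal V$. Then $\tilde F[U_{rk}\chi]=(U_{rk}\chi)(G_n)(F[1]-1)$. The average over $y$ of $|F[1]-1|$ is at most that of $2(L_0-1)^++2(1-a)$. Therefore
$$\limsup_n\|\tilde F[U_{rk}\chi]\|\le2\int|\chi(g)|\,1\{g+rk\notin\mathcal O\}\,\gamma(dg),$$
and (5) gives $\|\chi\|_*=0$.

Next, (7) with $c=1$ and Proposition 2.6 give $\|U_{\sigma+s}\psi\|_*\le\|\psi\|_*$ for all small $s\in\mathcal V'$. This holds first on $C_c(\mathcal V)$ and then on $L^1(\gamma)$. The projection $\mathcal V'\to\mathcal V_1$ is onto, because subtracting $\sum_x\nu(p_xs(x,\cdot))p_x^*\in\mathcal V_0$ from any $s\in\mathcal V$ gives an element of $\mathcal V'$. Hence the seminorm vanishes on all functions
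$$\chi(g_0)e^{\langle g_1,s_1\rangle},\qquad \chi\in C_c(\mathcal V_0),$$
with $s_1$ in an open subset of $\mathcal V_1$. By uniqueness of Laplace transforms, no nonzero element of $L^\infty(\gamma)$ annihilates all these functions. Their span is therefore dense in $L^1(\gamma)$, and $\|\cdot\|_*=0$.

(c) *Return to typical side information.* For $\psi\in C_c(\mathcal O)$ and large $n$, we have $|F[\psi]|\le L_0\sup|\psi|$. Let $\hat F[\psi]$ be $F[\psi]1\{L_0\le2\}$ minus its average over $y$. The first claim gives
$$|\hat F[\psi]|\le4\sup|\psi|,\qquad\|\hat F[\psi]-\tilde F[\psi]\|\to0.\tag{8}$$
If $\psi,\psi^j\in C_c(\mathcal O)$, then Proposition 2.6 holds for $\hat F$ too. Indeed, $\|R_jf\|\le\mathrm E_Q[|f|R_{j^*}1]$, and $R_{j^*}1\le e^{\langle G_n,u\rangle}$ is uniformly bounded on the support of $\hat F[\psi]-\tilde F[\psi]$.

Put $\beta_n(\psi,\chi)=\mathrm E_Q(\hat F[\psi]\hat F[\chi])$ and $\chi_r=\chi(\cdot-rk)$. Take $\psi,\chi\in C_c(\mathcal O)$, $r>0$ and $c=r\sup|j_k|$. Apply adjointness first to $c+j_{rk}$ and then to the constant kernel $c$. By (7) and (8),
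$$\beta_n(U_{c\sigma+rk}\psi,\chi_r)=\beta_n(\psi,U_{c\sigma}\chi)+o(1)=\beta_n(U_{c\sigma}\psi,\chi)+o(1).$$
Given $\chi$, choose $r$ so small that $U_{-c\sigma}\chi\in C_c(\mathcal O)$. Apply the identity successively to the pairs $(U_{lrk-c\sigma}\chi,\chi_{lr})$, $l=0,1,\dots$. For every fixed $l$ we obtain
$$\beta_n(\chi,\chi)=\beta_n(U_{lrk}\chi,\chi_{lr})+o(1)\le4\sup|\chi|\,\|\tilde F[U_{lrk}\chi]\|+o(1).$$
Letting $n\to\infty$ and then $l\to\infty$, part (b) gives $\beta_n(\chi,\chi)\to0$. Now use (8). ∎

Atoms of weight comparable to $1$ have total probability $O(n^{-1/2})$, so they might hide in the exceptional bins allowed by Theorem 2.7. The following theorem excludes this.

**Theorem 2.8.** Under the assumptions of Theorem 2.7, for every active $S$ and fixed $K>1$,
$$\mathrm E_Q\big[F[1_{B_S}]\wedge(\bar a_n-L_0)^+\big]=o(n^{-1/2}).$$

## III. Separate Random Number Generation from Correlated Sources

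We first recall the bounds to be improved, reading the intervals in [2] as including the point at infinity.

**Theorem 3.1** ([2] for $m=2$ and general alphabets; [3] for finite alphabets).

1) For $r>1$ and $\epsilon>0$, some $\varphi$ satisfies
$$d(\varphi)\le P\{\max_SW_S\ge1/r\}+\tfrac12\sqrt{(2^m-1)/r}+\epsilon.$$

2) For $0<r<1$, every $\varphi$ satisfies
$$d(\varphi)\ge P\{\max_SW_S\ge1/r\}-(2^m-1)r.$$

**Theorem 3.2.** Let the alphabets be arbitrary measurable spaces.

1) Let $\eta=\eta(Z)>0$ be a bounded threshold, and let $0\le c=c(Z)\le1-a$. Put $\delta=1-a-c$ and
$$v=\sum_S\mathrm E[W_S1\{W_S<\eta\}\mid Z],\qquad \mu=\sum_S\mathrm E\Big[b_S\wedge\frac c{W_S}\,\Big|\,Z\Big],$$
where the minimum is $0$ if $b_S=0$. Then
$$d^*\le\mathrm E\Big[1-a-\Big(\mu-\frac{\mu^2+v}{2c}\Big)^++\frac{\sqrt{\delta^2+v}-\delta}2\Big],\tag{9}$$
with the positive part read as $0$ if $c=0$.

2) Let $\Theta$ be the supremum of $\mathrm E\theta$ over all $\theta(X,Z)\in[0,1]$ with $W_S\mathrm E[\theta|Z,X_S]\le1$ almost surely for all $S$. Then
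$$2^{-m}\Theta\le1-d^*\le\Theta.\tag{10}$$

Taking $c=0$ and $\eta=1/r$ in (9) gives the first part of Theorem 3.1. It does so with $\epsilon=0$, since $v<(2^m-1)/r$. The constraints on $\theta$ give, for constant $\eta$,
$$d^*\ge1-\Theta\ge P\{\max_SW_S\ge\eta\}-\sum_S\mathrm E[W_S^{-1};W_S\ge\eta],\tag{11}$$
which contains the second part.

Several ingredients below are standard: the expansion of second moments by agreement sets [3], [9], the trimming of large atoms [10], and the mean–variance bound of [11]. The quantity $\Theta$ expresses simultaneous min-entropy smoothing [12], and for $m=1$ the bounds (10) are essentially known [6], [13]. What is new in (9) is that the trimmed atoms are fitted into the space left by the small ones.

*Proof.* 1) Direct part: First let the $\mathcal X_i$ be finite. Choose the $\varphi_i$ independently, each with uniform, pairwise independent values. Fix $y$ and $z$.

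Set $\theta=1$ on $A$, set $\theta=1\wedge c/(b_SW_S)$ if $S$ is the only heavy set, and set $\theta=0$ otherwise. Then $q(x)=\theta(x,z)P(x|z)$ has total mass $a+\mu$. On its support, let $S(x)$ be the heavy set, or $\varnothing$ if there is none. Define
$$I_S(x)=\prod_{i\in S}M_i1\{\varphi_i(x_i)=y_i\},\qquad L'=\sum_xq(x)I_{S(x)}(x),\qquad\Delta=F[\theta]-L'.$$
Then
$$(F[\theta]-1)^+\le(\Delta-\delta)^++(L'-a-c)^+.\tag{12}$$

Over the choice of $\varphi$, the variable $\Delta$ has mean zero. Suppose that $x,x'$ agree exactly on $D\subseteq[m]$, and write $S=S(x)$ and $S'=S(x')$. The coefficient of $q(x)q(x')$ in $\mathrm E\Delta^2$ is
$$M_D-M_{D\cap S}-M_{D\cap S'}+M_{D\cap S\cap S'}.$$
This is at most $M_D$, and it vanishes if $D=\varnothing$ or $D=S$. In every other case $W_D(x)<\eta$. Summing over $x'$, $D$ and $x$ gives $\mathrm E\Delta^2\le v$. Hence
$$\mathrm E(\Delta-\delta)^+=\tfrac12(\mathrm E|\Delta-\delta|-\delta)\le\tfrac12(\sqrt{\delta^2+v}-\delta).$$

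Grouping terms by the pair $(S,x_S)$ writes $L'-a$ as a sum of variables $w_l\in[0,c]$ with total mean $\mu$. For $c>0$, Bonferroni's inequality gives
$$\Big(\sum_lw_l-c\Big)^+\le\frac1{2c}\sum_{l\ne l'}w_lw_{l'}.$$
In the mean of the last sum, $q(x)q(x')$ has coefficient $M_T$, where $T=D\cap S\cap S'$. The pairs with $T=\varnothing$ contribute at most $\mu^2$. A heavy $T$ would force $T=S=S'$ and $l=l'$, so the remaining pairs contribute at most $v$. Thus
$$\mathrm E(L'-a-c)^+\le\mu\wedge\frac{\mu^2+v}{2c}.$$
Since $1-d(\varphi)\ge\mathrm E\theta-\mathrm E_Q(F[\theta]-1)^+$, inequality (12) proves (9).

For general alphabets, apply this to $X^{[l]}$ with the same $\eta$ and $c$. This is allowed because $a^{[l]}\le a$. By (1), the indicators of heaviness converge almost surely, and $a,b_S,\mu,v$ converge in probability. Bounded convergence gives (9).

2) Converse part and its tightness: Given $\varphi$, put $\theta=1\wedge1/F[1](Y,Z)$. Then $\mathrm E\theta=1-d(\varphi)$ and $F[\theta]\le1$. If $Y_i$ is a function of $X_i^{[l]}$ for each $i$, then $W_S^{[l]}\mathrm E[\theta|Z,X_S^{[l]}]$ is at most an average of values of $F[\theta]$, and hence at most $1$. By (1), $\theta$ is feasible, so $1-d(\varphi)\le\Theta$.

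For any feasible $\theta$, bin $X^{[l]}$ at random as above. With $W_\varnothing^{[l]}=1$, expansion by agreement sets gives
$$\mathrm E_\varphi\mathrm E_QF[\theta]^2\le\sum_{D\subseteq[m]}\mathrm E\big[\theta\,W_D^{[l]}\,\mathrm E[\theta|Z,X_D^{[l]}]\big]\le2^m\mathrm E\theta+o(1).$$
Apply $t\wedge1\ge\lambda t-\lambda^2t^2/4$ with $\lambda=2^{1-m}$ to obtain $1-d^*\ge2^{-m}\mathrm E\theta$. ∎

We now show how sharp (9) is. For active $S$, let $\phi_S$ be the density of $\zeta_S$ at $t_S$, and write $\mathrm E_S=\mathrm E[\,\cdot\mid\zeta_S=t_S]$.

**Theorem 3.3.** Consider a memoryless source in the regime (4).

1) If it is nondegenerate, then $d_n^*=\pi_n+O(n^{-1/2})$.

2) If it is regular, then, with $\bar a$ and $\bar b_S$ as in (6),
$$d_n^*=\pi_n+\frac1{\sqrt n}\sum_{S\text{ active}}\phi_S\,\mathrm E_S\Big[\bar b_S\ln\frac{\bar b_S}{1-\bar a}-\bar b_S\Big]+o(n^{-1/2}).\tag{13}$$
The mean distance of the random binning used above has the same expansion.

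*Proof.* 1) The lower bound follows from (11) with $\eta=1$ and Proposition 5.1. For the upper bound, put $\alpha=P(\max_SW_S\ge1|Z)$, so that $\mathrm E\alpha=\pi_n$. Let $N_n$ be the largest, over $S$, of $n^{-1/2}|\sum(h_S-H_S)|$, the sum being over the $n$ letters.

For $Z$ typical in the sense of Proposition 5.1, use (9) with $\eta=\max(\alpha,1/n)$ and $c=0$. That proposition gives $v\le C\eta/\sqrt n$ and
$$0\le1-a-\alpha\le C\big(1+\ln(1/\eta)\big)/\sqrt n.$$
The last term of (9) is at most $\frac{\sqrt v}2\wedge\frac v{4\alpha}\le C/\sqrt n$.

The conditional Berry–Esseen theorem, applied to an active set, gives
$$\alpha\ge\Phi(-C(1+N_n))-C/\sqrt n.$$
If the Gaussian term is at least twice the error term, then $\ln(1/\alpha)\le C(1+N_n^2)$. Otherwise $\ln n\le C(1+N_n^2)$. In either case, the integrand of (9) is at most
$$\alpha+C(1+N_n^2)/\sqrt n.\tag{14}$$
For atypical $Z$ take $\eta=1$ and $c=0$, at total cost $O(1/n)$. Since $\mathrm EN_n^4$ is bounded, part 1 follows.

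2) For $0<\eta<1$, $0\le b\le1$ and $0<c\le1$, define
$$\Gamma_\eta(b,c)=b\ln\frac1\eta-\int_\eta^\infty\Big(b\wedge\frac cw\Big)\frac{dw}w.$$
This is at least $-1$, and it increases to $b\ln(b/c)-b$ as $\eta\downarrow0$. For constant $\eta$, Proposition 5.2 shows that, up to $o(n^{-1/2})$ in mean,
$$1-a-\alpha=\sum_{S\text{ active}}\mathrm E[b_S1\{W_S<1\}\mid Z].\tag{15}$$
Let $N=\max_S|\zeta_{S|\varnothing}|$. Then $-\ln(1-\bar a)\le C(1+N^2)$, so the expectations in (13) are finite.

Direct part: Fix $D>0$ and $\vartheta\in(0,1)$. For typical $Z$ with $N_n\le D$, use a constant $\eta<1$ and $c=\vartheta(1-a)$. Here $1-a$ is bounded below by a positive constant depending on $D$. By Proposition 5.1, the integrand of (9) is at most
$$1-a-\mu+C_{D,\vartheta}\,\eta/\sqrt n+O(1/n).$$
For all other $Z$ keep the choices of part 1.

Weights above $K$ contribute at most $C/(K\sqrt n)$ to $\mathrm E\mu$. Thus (14), (15) and Proposition 5.2, with $K\to\infty$, give
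$$\begin{aligned}\limsup_n\sqrt n(d_n^*-\pi_n)\le{}&\sum_{S\text{ active}}\phi_S\mathrm E_S\big[\Gamma_\eta(\bar b_S,\vartheta(1-\bar a));N\le D\big]\\&+C_{D,\vartheta}\,\eta+C\,\mathrm E[1+N^2;N\ge D].\end{aligned}$$
Let $\eta\downarrow0$, then $\vartheta\uparrow1$, and then $D\to\infty$. On finite alphabets (9) bounds the mean distance of random binning, so the same estimate holds for that mean.

Converse part: Take optimal extractors. By part 1 they satisfy the hypothesis of Theorem 2.7. Fix $\eta<1<K$. Pointwise,
$$F[1]\wedge1\le L_0+\sum_S\big(F[1_{B_S}]\wedge(1-L_0)^+\big)+\sum_S\big(F[1\{W_S>K\}]\wedge1\big),$$
and $(1-L_0)^+\le1-\bar a_n+(\bar a_n-L_0)^+$. For inactive $S$, we have $P(B_S)=o(n^{-1/2})$. Hence (3), Theorem 2.8 and Proposition 5.1 give
$$1-d_n^*\le\mathrm Ea+\sum_{S\text{ active}}\mathrm E\Big[P(B_S|Z,X_S)\wedge\frac{1-\bar a_n}{W_S}\Big]+\frac C{K\sqrt n}+o(n^{-1/2}).$$
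By (15) and Proposition 5.2,
$$\liminf_n\sqrt n(d_n^*-\pi_n)\ge\sum_{S\text{ active}}\phi_S\mathrm E_S\Gamma_\eta(\bar b_S,1-\bar a)-C/K.$$
Let $K\to\infty$ and $\eta\downarrow0$, using monotone convergence. ∎

**Corollary 3.4.** Let $m=1$ and $0<\epsilon<1$, and put $q=\Phi^{-1}(\epsilon)$. Let $M_n^*$ be the largest output size for which some extractor has distance at most $\epsilon$. Denote the mean, variance and third central moment of $\imath=\imath_{\{1\}}$ by $H,V,\mu_3$.

1) For a nondegenerate source, $\ln M_n^*=nH+\sqrt{nV}q+O(1)$.

2) For a regular source,
$$\ln M_n^*=nH+\sqrt{nV}\,q+\frac{\mu_3}{6V}(q^2-1)+1-\kappa+o(1),\tag{16}$$
where, with $\omega=\operatorname{Var}(\mathrm E[\imath|\mathsf Z])/V$ and $\xi$ standard normal,
$$\kappa=-\mathrm E\ln\Phi\big(\sqrt{1-\omega}\,q+\sqrt\omega\,\xi\big)>0.$$

*Proof.* By (11) and Theorem 3.3, $(\ln M_n^*-nH)/\sqrt n\to\sqrt Vq$. Apply Theorem 3.3 to the sizes $M_n^*$ and $M_n^*+1$, whose optimal distances bracket $\epsilon$. The Berry–Esseen theorem gives part 1.

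In part 2 we have $\bar b=1$. Given $\zeta=\sqrt Vq$, the variable $\zeta_{\{1\}|\varnothing}$ has mean $\omega\sqrt Vq$ and variance $\omega(1-\omega)V$. Hence $1-\bar a$ has the law of $\Phi(\sqrt{1-\omega}\,q+\sqrt\omega\,\xi)$, and the sum in (13) is $\Phi'(q)(\kappa-1)/\sqrt V$. For $\ln M=nH+\sqrt{nV}x$, the nonlattice Edgeworth expansion [14] states that, uniformly in $x$,
$$\pi_n=\Phi(x)+\frac{\mu_3(1-x^2)}{6V^{3/2}\sqrt n}\Phi'(x)+o(n^{-1/2}).$$
Solving for $x$ gives (16). ∎

**Remark 3.5.** In the nonlattice case, the converse in [4, Theorem 1] is (16) without $-\kappa$, while the best achievability expansion there contains $-\frac12\ln n$. For regular sources, neither is tight.

Some condition on the side information is necessary for (16). Suppose that $Z$ is constant, the source is nondegenerate, and $\pi_n\to\epsilon$. Take $\eta<\epsilon$ and give each of the $O(M/\sqrt n)$ heavy atoms its own bin. The other atoms have total load $(1-\epsilon+o(1))M$, so they fit greedily into the remaining bins without overflow. Thus $d_n^*=1-\Theta$ for large $n$, and the term $\kappa$ is absent.

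## IV. The Proofs of Results in Section II

*Proof of Proposition 2.5.* After a linear change of variables, $p_x(z)$ is proportional to $\alpha_xe^{c_x\cdot z}$, with $\alpha_x>0$ and distinct $c_x$. This gives (R1). Each $\imath_S(x,\cdot)$ is nonconstant and analytic, so it has an atomless distribution. This gives (R3).

For (R2), equality almost everywhere would imply equality everywhere. Restrict to a ray $z=rz_0$ on which the numbers $c_x\cdot z_0$ are distinct. Let $\mathcal A$ be the algebra of series $\sum_l\beta_le^{-\lambda_lr}$, with $0\le\lambda_l\uparrow\infty$, that converge absolutely for large $r$.

Every $p_x$ lies in $\mathcal A$. Also $-\ln P(x_S|rz_0)$ is $\lambda r$ plus an element of $\mathcal A$, where $\lambda\ge0$, and $\lambda>0$ for all but one $x_S$. A convex combination of the $h_S$ therefore equals $rf(r)+g(r)$, with $f,g\in\mathcal A$ and $f>0$. Every nonzero element of $\mathcal A$ is asymptotic to its leading exponential, so $rf\notin\mathcal A$. All polynomials in the $p_x$ lie in $\mathcal A$, which proves (R2). ∎

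*Proof of Proposition 2.6.* Let $(X,Z,Z')$ have independent letters with law
$$\nu(dz')\Big[\Big(1-\frac{\bar j}{\sqrt n}\Big)\delta_{z'}(dz)+\frac{j(z',z)}{\sqrt n}\nu(dz)\Big]p_x(z).$$
Relative to the source law, $(X,Z')$ has density $\Lambda=\prod(1+s/\sqrt n)$, the product being over the letters. Directly from the definitions,
$$R_jF[\theta]=F[\Lambda\theta'],\qquad\theta'(x,z')=\mathrm E[\theta(X,Z)\mid X=x,Z'=z'].\tag{17}$$
For $g\in\mathcal V$, the variable $\langle G_n(X,Z')-G_n(X,Z),g\rangle$ has mean $\langle s-u,g\rangle$. Its variance is $O(n^{-1/2})$, because $|g(x,z)|\le C/p_x(z)$. By uniform continuity of $\psi$, taking $\theta=\psi(G_n)$ gives
$$\Lambda\theta'-\Lambda\psi(G_n-s+u)\to0$$
in $L^1$ of the source law.

Under that law, Taylor expansion gives $\Lambda-e^{\langle G_n,s\rangle-|s|^2/2}\to0$ in probability, and $\mathrm E\Lambda^2\le e^{|s|^2}$. Since $\psi^j$ is bounded, $\Lambda\psi(G_n-s+u)-\psi^j(G_n)\to0$ in $L^1$. Now apply (2). The claim for $\tilde F$ follows because $R_j$ commutes with averaging over $y$. ∎

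*Proof of Theorem 2.8.* For a constant kernel $\tau\in(0,1]$, the operator $R_\tau$ replaces each letter of $Z$, independently with probability $\tau/\sqrt n$, by a fresh sample from $\nu$. Call the result $Z'$. The pair $(X,Z')$ has density $\Lambda_\tau=\prod(1+\tau\sigma/\sqrt n)$. Put
$$\Delta=G_n(X,Z')-G_n(X,Z)-\tau\sigma.$$
Then $\sqrt n\Delta$ is a sum of $n$ independent centered vectors. By (R1), their second and fourth moments are $O(n^{-1/2})$. Hence, uniformly in $\tau$,
$$\mathrm E|\Delta|^4=O(1/n),\qquad\ln\frac{W_T(X,Z')}{W_T(X,Z)}=-\sqrt n\,\langle\tau\sigma+\Delta,\imath_T\rangle.\tag{18}$$

(a) *A smooth minorant of $L_0$.* Fix $c\in(0,\frac12]$ with $2c|\sigma|^2<c^{-1/2}$. Define
$$A'=A\cap\{\langle G_n,\sigma\rangle\le c^{-1/2}\},\qquad\ell=1\wedge e^{-4\sqrt c}F[1_{A'}].$$
Let $c'\in[c,2c]$. On $A''=A\cap\{\langle G_n,\sigma\rangle\le2c^{-1/2}\}$, we have $\Lambda_{c'}\le e^{c'\langle G_n,\sigma\rangle}\le e^{4\sqrt c}$. By (18), resampling with parameter $c'$ takes a pair from $A'$ to the complement of $A''$ with probability $O(1/n)$. So (17) gives, uniformly in $c'$,
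$$\|(R_{c'}\ell-L_0)^+\|=O(1/n).\tag{19}$$

Fix $\lambda\in(0,c/2]$. From now on let $\tau$ be uniform on $[\lambda,2\lambda]$ and independent of the source. We have $R_\tau R_c=R_{c'}$ with $c'=c+\tau-c\tau/\sqrt n\in[c,2c]$. Put
$$\rho=(\bar a_n-\mathrm E_\tau R_\tau R_c\ell)^+.$$
By (19), (3), the inequality $s\wedge t\le\sqrt{st}$ and Cauchy–Schwarz, the expectation in the theorem is at most
$$\Big(\eta^{-1}P\{\eta\le W_S\le K\}\;\mathrm E[1_{B_S}\rho_S(Y_S,Z)]\Big)^{1/2}+O(1/n).$$
Write $\epsilon_c=4\sqrt c+c|\sigma|^2$. By Proposition 5.1, it suffices to prove
$$\limsup_n\sqrt n\,\mathrm E[1_{B_S}\rho_S(Y_S,Z)]\le C\big(\epsilon_c+\sqrt{\lambda/c}\big)\tag{20}$$
with $C$ independent of $c$ and $\lambda$. We can then let $\lambda\to0$ and $c\to0$, in that order.

(b) *The minorant is large on average.* Theorem 2.7 gives $\|F[1_{A'}]-P(A'|Z)\|\to0$. Conditional Chebyshev's inequality and Proposition 5.2 give $P(A'|Z)\ge\bar a_n-c|\sigma|^2-o_P(1)$. Also
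$$|\bar a_n(Z')-\bar a_n(Z)|\le C|\Delta|\tag{21}$$
for every resampling parameter, so $\|R_c\bar a_n-\bar a_n\|\to0$. Consequently,
$$f=(\bar a_n-\epsilon_c-R_c\ell)^+$$
satisfies $0\le f\le1$ and $\|f\|\to0$. For $w(X,Z)=1_Af_S(Y_S,Z)$, it follows that
$$\mathrm Ew=\mathrm E_Q[L_0f_S]\le\|f\|+\|(L_0-1)^+\|\to0.\tag{22}$$

(c) *The minorant is stable at every point.* Condition on $Z=z$ and $\tau$, and obtain $Z''$ from $Z'$ by resampling with parameter $c$. Consider one coordinate, and a function $g$ normalized to vanish at its initial letter. In this coordinate,
$$\operatorname{Var}\mathrm E[g(Z'')|Z']\le\frac\tau{\sqrt n}\nu(g^2),\qquad\operatorname{Var}g(Z'')\ge\frac{c'}{\sqrt n}\Big(1-\frac{c'}{\sqrt n}\Big)\nu(g^2).$$
The squared maximal correlation is therefore at most $4\lambda/c$ for large $n$. For independent pairs, the maximal correlation of the blocks is the largest coordinate value [15]. Since $0\le\ell\le1$, the conditional variance of $R_c\ell(y,Z')$ is at most $\lambda/c$. Its conditional mean is $R_\tau R_c\ell(y,z)$. With (21), we obtain
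$$\mathrm E[1_{B_S}\rho_S(Y_S,Z)]\le\big(\epsilon_c+\sqrt{\lambda/c}\big)P(B_S)+C\,\mathrm E[1_{B_S}|\Delta|]+\mathrm E[1_{B_S}f_S(Y_S,Z')].$$
Here $P(B_S)=O(n^{-1/2})$, and the middle term is $O(n^{-5/8})$ by Hölder's inequality. By (18), the event that $B_S$ occurs and $(X,Z')\notin A$ has probability $O(1/n)$. Thus (20) follows once we show
$$\mathrm E[1_{B_S}w(X,Z')]=o(n^{-1/2}).\tag{23}$$

(d) *Resampling spreads out the event $B_S$.* For $l=1,2$, put
$$m_l(x,z)=\int\big(\imath_S(x,z')-\imath_S(x,z)\big)^l\,\nu(dz'),$$
and let $\overline m_l$ be its average over the letters. Then
$$\mathrm E[\langle\Delta,\imath_S\rangle^2\mid X,Z,\tau]\le n^{-1/2}\overline m_2+(\overline m_1-\langle\sigma,\imath_S\rangle)^2.$$
The $m_l$ have all moments, and $\mathrm Em_1=\langle\sigma,\imath_S\rangle$. By the fourth-moment inequality, the right side is at most $Cn^{-1/2}$ outside an event of probability $O(1/n)$. So for fixed $D>0$,
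$$P\big(B_S,\ |\langle\Delta,\imath_S\rangle|>Dn^{-1/4}\big)\le CD^{-2}n^{-1/2}+O(1/n).\tag{24}$$
On the rest of $B_S$, for large $n$, (18) places $(X,Z')$ in
$$\mathcal I_\tau=\big\{(x,z):|\ln W_S(x,z)+\tau\sqrt n\langle\sigma,\imath_S\rangle|\le2Dn^{1/4}\big\}.$$

Now condition on $\tau$, $X$, $Z'$ and the set of replaced coordinates. Except with probability $O(1/n)$, this set has at least $\lambda\sqrt n/2$ elements. The original letters in it are independent, with laws $P_{\mathsf Z|\mathsf X=x}$, and each $\imath_S(x,\cdot)$ is nonconstant. By Berry–Esseen, the conditional probability of $B_S$ is at most $C_\lambda n^{-1/4}$.

For fixed $(x,z)$, the values of $\tau$ with $(x,z)\in\mathcal I_\tau$ form an interval of length at most $CDn^{-1/4}$. The contribution to (23) outside the event in (24) is therefore at most
$$C_\lambda n^{-1/4}\,\mathrm E_\tau\mathrm E[\Lambda_\tau w1_{\mathcal I_\tau}]+O(1/n)\le C_\lambda Dn^{-1/2}\,\mathrm E\Big[w\sup_{0\le t\le1}\Lambda_t\Big]+O(1/n).$$
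The coefficient of $t^l$ in $\Lambda_t$ has $L^2$ norm at most $|\sigma|^l/\sqrt{l!}$. The supremum is thus bounded in $L^2$, uniformly in $n$. By (22) and $0\le w\le1$, the last expectation tends to zero. Letting $D\to\infty$ in (24) proves (23). ∎

## V. Facts Used by Sections II–IV

Call a value of $Z$, or of $(Z,X_S)$, *typical* if the letter averages of the corresponding conditional covariances and conditional third absolute central moments of the $\imath_T$ are within $n^{-1/4}$ of their means.

**Proposition 5.1.** For a nondegenerate source, atypical values have probability $O(1/n)$. For large $n$, all real $r$ and all $\eta>0$,
$$P\{r\le\ln W_S\le r+1\}\le\frac C{\sqrt n},$$
$$\mathrm E[W_S;W_S<\eta]\le\frac{C\eta}{\sqrt n},\qquad\mathrm E[W_S^{-1};W_S\ge\eta]\le\frac C{\eta\sqrt n}.$$
The same bounds hold conditionally on a typical $Z$. If $S$ is inactive and $r$ is fixed, the unconditional probability is $o(n^{-1/2})$.

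*Proof.* Use the fourth-moment inequality for typicality. The first bound is the Berry–Esseen theorem for independent summands [14], and the other two follow by summing over unit intervals. The last claim follows from the nonuniform Berry–Esseen bound, whose error at the normalized point $x$ is at most $Cn^{-1/2}(1+|x|)^{-3}$ [14]. ∎

**Proposition 5.2.** Let the source be regular, assume (4), and fix $0<\eta<K$. Then $a-\bar a_n\to0$ in probability. For active $S$, the measures
$$\sqrt n\,P\big\{\eta\le W_S\le K,\ \big(W_S,G_n,a,b_S,P(B_S|Z,X_S)\big)\in\cdot\,\big\}$$
converge weakly to the image of
$$\phi_S\,1_{[\eta,K]}(w)\frac{dw}w\,P(G\in dg\mid\zeta_S=t_S)$$
under $(w,g)\mapsto(w,g,\bar a(g),\bar b_S(g),\bar b_S(g))$. The weights of two distinct sets both lie in $[\eta,K]$ with probability $o(n^{-1/2})$.

*Proof.* For $(W_S,G_n)$ we use the standard Fourier proof of the local limit theorem [16]. Take a positive, continuous, integrable $f$ with compactly supported Fourier transform $\hat f$. For real $r$ and $g\in\mathcal V$,
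$$\sqrt n\,\mathrm E\big[f(\ln W_S)e^{ir\ln W_S+i\langle G_n,g\rangle}\big]=\frac1{2\pi}\int\hat f\Big(\frac t{\sqrt n}-r\Big)\,\mathrm Ee^{it\ln W_S/\sqrt n+i\langle G_n,g\rangle}\,dt.$$
For $|t|/\sqrt n$ small, the characteristic function is bounded in modulus by $Ce^{-t^2/C}$. On the rest of the integration range it is exponentially small in $n$, by (R3). The right side therefore tends to $\hat f(-r)\phi_S\mathrm E_Se^{i\langle G,g\rangle}$. Lévy's continuity theorem, followed by division by $f$, gives the claim for $(W_S,G_n)$.

Next consider typical conditioning values along which $G_n\to g$. The conditional Lyapunov central limit theorem gives $a\to\bar a(g)$. If also $\eta\le W_S\le K$, it shows that $b_S$ and $P(B_S|Z,X_S)$ both tend to $\bar b_S(g)$, provided that $\langle g,\imath_T\rangle\ne t_T$ for all $T\ne S$.

The excluded hyperplanes are null given $\zeta_S=t_S$, because no two self-informations are affinely related. Atypical values have scaled mass $O(n^{-1/2})$. The extended continuous mapping theorem now gives the joint convergence. The last claim follows from the same null hyperplanes, or from Proposition 5.1 if one of the sets is inactive. ∎

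## VI. Conclusion

Accounting for the free space in each bin improves the one-shot upper bound for separate random number generation on arbitrary alphabets. For regular memoryless sources, no extractor uses that space better than random binning, up to $o(n^{-1/2})$ in distance. The exact term remains undetermined here for lattice sources and for side information that fails (R1) or (R2). In particular, for a uniform bit observed through a binary symmetric channel with crossover probability in $(0,\frac12)$, our results give the output length only up to $O(1)$.
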